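# Exact Stabilizability Conditions for Switched Linear Systems Under Long-Run Activity Bounds with Application to Jamming Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedback stabilization of discrete-time switched linear systems when only bounds on the long-run frequencies of the modes are known. The controller sees the state, the past modes, and a group of modes containing the current one. Decay is required to be uniform over mode signals that approach the bounds at a common speed. We prove that the best exponential rate over all causal controllers is below a given number if and only if a finite certificate exists. The certificate consists of subspaces and quadratic functions of the mode frequencies. It gives a controller whose only long-term memory is one counter per mode. No assumption is made on the system matrices. For rational data, we give a terminating algorithm that either certifies a given rate up to a prescribed tolerance, or proves that no controller beats it once the bounds are relaxed by that tolerance. For controllable single-input plants with all eigenvalues outside the closed unit disk, we show that the largest tolerable jamming ratio is computable, and we give a formula for it in dimension two.

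## I. Introduction

A control loop that is closed over a jammed network is a switched system whose mode is selected by an attacker. The attacker's strategy is unknown, but its resources limit how often each mode can occur [2], [3]. Cetinkaya, Ishii, and Hayakawa [1] described this situation by lower and upper bounds on the long-run activity of the modes. They obtained linear programming tests that are sufficient for stability of a given closed loop. They left open the stabilization problem, in which the controller is to be designed and may know only a group containing the active mode. That problem determines how much jamming a plant can withstand at all.

Exact results are available for other classes of mode signals. Under arbitrary switching, stabilizability is characterized by a control Lyapunov norm [4], [5] and by a hierarchy of matrix inequalities [6], and memory brings no advantage [7]. Constraints given by finite graphs are treated in [8], [9], and frequency constraints on sliding windows in [10]. A converse Lyapunov theorem for average dwell time appears in [11], and unconstrained matrix games are studied in [12].

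Long-run bounds are of a different nature. The attacker may save its budget for arbitrarily long and then spend it in one burst, so no finite graph describes the constraint. The damage caused by a burst depends on how small each component of the state has become by then. As a result, a single weighted norm does not characterize stabilizability (Section V-B). To our knowledge, no necessary and sufficient stabilizability condition was known for this class.

In this paper we give such a condition (Theorem 2.6). It is a converse Lyapunov theorem in which the norm depends on the mode counts and has a finite description. We also show that stabilizability can be decided up to any tolerance in the rate and the bounds (Theorem 3.1). Both results allow singular and reducible matrices and any grouping of the modes. They do not need the limits of word frequencies assumed in [1]. They do require that past modes be observed and that decay be uniform in the sense of Definition 2.2.

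The main difficulty is to extract finitely many fixed subspaces from an arbitrary controller. We measure how quickly the set of safe states flattens as the attacker's savings grow, and we show that gaps between the flattening rates produce the required subspaces. Several classical ideas enter. We use robust controlled invariance [16] and Blackwell's projection argument [13]. Our paraboloids are those of the sup-convolution method [15], and the certificate can be viewed as a subspace-valued analogue of the B-sets of approachability theory [14].

Section II establishes the stabilizability condition, and Section III gives the algorithm. Section IV treats jamming attacks, Section V contains examples, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean norm and $d(x,X)$ for the distance to a set. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\langle z\rangle=\mathbf 1\cdot z$. The probability simplex in $\mathbb R^M$ is $\Delta$. A *word* $q$ is a finite, possibly empty, sequence of modes. Its length is $|q|$, and $c(q)\in\mathbb N_0^M$ counts the occurrences of each mode. The letter $C$ denotes constants that may change from line to line.

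## II. Switched System Stabilizability Analysis

### A. Switched System Dynamics

Consider the system
$$x(t+1)=A_{r(t)}x(t)+B_{r(t)}u(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
with $r(t)\in\{1,\dots,M\}$. The modes are partitioned into groups. A *controller* selects $u(t)$ as an arbitrary function of $x_0$, of $r(0),\dots,r(t-1)$, and of the group of $r(t)$.

We may assume that there is only one group. Indeed, stack one copy of the input for each group, and let $B_s$ act on the copy for the group of $s$.

Let $N(t)=c(r(0),\dots,r(t-1))$, and let $\mathcal P\subset\Delta$ be nonempty, compact, and convex.

**Assumption 2.1.** The mode signal satisfies $d(N(t),t\mathcal P)/t\to0$.

The activity bounds of [1] say that this holds almost surely with $\mathcal P=\{p\in\Delta:\underline\rho_s\le p_s\le\overline\rho_s\}$.

**Definition 2.2.** A *margin* is a function $\omega\ge0$ with $\omega(t)/t\to0$. A signal *has margin* $\omega$ if $d(N(t),t\mathcal P)\le\omega(t)$ for all $t$. A controller *achieves rate* $\gamma$ if for each margin $\omega$ there is $C$ such that
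$$\|x(t)\|\le Ce^{\gamma t}\|x_0\|$$
for all $t$, all $x_0$, and all signals with margin $\omega$. The infimum of the achievable rates is denoted by $\Lambda(\mathcal P)$.

**Remark 2.3.** If a random signal satisfies Assumption 2.1 almost surely, then by Egorov's theorem it has a fixed margin with probability arbitrarily close to one. A negative rate therefore implies almost sure asymptotic stability in the sense of [1].

Uniformity is a strictly stronger requirement. Take $B_s=0$, the bound $p_2\le1/2$, and
$$A_1=\begin{bmatrix}1/2&0\\1&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0&4\end{bmatrix}.$$
Every trajectory allowed by Assumption 2.1 decays, because $A_1A_2=0$. Yet $\|A_2^tA_1^t\|=2^{t+1}$, so an attacker who never exceeds the bound can cause arbitrarily large overshoot. Definition 2.2 excludes this.

For $0\le\varepsilon\le1$ we use the sets
$$\mathcal P_\varepsilon=\{p\in\mathbb R^M:\langle p\rangle=1,\ d(p,\mathcal P)\le\varepsilon\},\qquad \mathcal C_\varepsilon=\{tp:t\ge0,\ p\in\mathcal P_\varepsilon\}.$$
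Negative entries are allowed, and $\mathcal C_\varepsilon$ is a closed convex cone.

### B. Stabilizability Condition

A *plan* of depth $h\le\infty$ from $x$ is a family $(x_q)_{|q|\le h}$ with $x_\emptyset=x$ and $x_{qs}=A_sx_q+B_su_q$ for some inputs $u_q$. Plans of a given depth form a vector space. A controller determines an infinite plan from every initial state.

A subspace $X$ is *invariant* if each $x\in X$ has an input $u$ with $A_sx+B_su\in X$ for all $s$. Sums of invariant subspaces are invariant, so every subspace $X$ contains a largest invariant subspace $X^*$. The subspaces $X_k$ of states with a depth-$k$ plan in $X$ decrease, and they are constant after the first repetition. Hence $X^*=X_n$.

We often use the following *seminorm principle*: if $\nu_1,\nu_2$ are seminorms on a finite-dimensional space and $\ker\nu_2\subset\ker\nu_1$, then $\nu_1\le C\nu_2$. For subspaces $X,Y$, all vectors $x$, and all depth-$n$ plans, it gives
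$$d(x,X\cap Y)\le C\big(d(x,X)+d(x,Y)\big),\qquad d(x_\emptyset,X^*)\le C\max_{|q|\le n}d(x_q,X).\tag{2}$$

Let $E\subset F$ be invariant and let $w\in\mathbb R^M$. Define $S_w(E,F)$ as the set of states having an infinite plan in $F$ with
$$d(x_q,E)\le C\theta^{|q|}e^{w\cdot c(q)}\quad\text{for some }C\text{ and some }\theta\in(0,1).\tag{3}$$
This is an invariant subspace between $E$ and $F$, and it is nondecreasing in $w$, $E$, and $F$. We call $F$ *$w$-contractible modulo* $E$ if $S_w(E,F)=F$.

A plan satisfying (3) stays in $S=S_w(E,F)$, so $S$ is itself $w$-contractible modulo $E$. Choose plans in $E$ for a basis of $E$, and plans satisfying (3) for a basis of $S\cap E^\perp$. By linearity we obtain plans $x_q=\Phi_qx$ in $S$ with
$$d(\Phi_qx,E)\le C\theta^{|q|}e^{w\cdot c(q)}d(x,E),\qquad x\in S.\tag{4}$$

The next lemma shows that contractibility and its failure are both visible on a finite horizon.

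**Lemma 2.4.** *Let $E\subset F$ be invariant.*

*(i) $F$ is $w$-contractible modulo $E$ if and only if, for some $h$, every $x\in F$ has a depth-$h$ plan in $F$ with*
$$d(x_q,E)\le\tfrac12e^{w\cdot c(q)}d(x,E)\quad\text{for all }|q|=h.\tag{5}$$

*(ii) Let $S=S_w(E,F)$ and $v<w$. There is $h$ such that every depth-$h$ plan in $F$ has a nonempty word $q$ with*
$$d(x_q,S)\ge2e^{v\cdot c(q)}d(x_\emptyset,S).\tag{6}$$
*For plans that need not lie in $F$, the same holds after subtracting $C\max_{|q'|\le h}d(x_{q'},F)$ from the right-hand side.*

*Proof.* (i) Necessity follows from (4). For the converse, consider the linear map that sends a depth-$h$ plan in $F$ to its initial state and its terminal states modulo $E$. It has a linear right inverse on its range. For $x\in F\cap E^\perp$, the plan in (5) can therefore be chosen with all $\|x_q\|\le C\|x\|$. Adding plans in $E$ and concatenating gives (3) with $\theta=2^{-1/h}$.

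(ii) On $Y=F\cap S^\perp$ define
$$m_h(y)=\inf\max_{|q|\le h}e^{-v\cdot c(q)}d(x_q,S),$$
with the infimum over depth-$h$ plans in $F$ from $y$. These are norms, nondecreasing in $h$. Suppose that they are bounded at some $y\ne0$.

Let $\mathcal L$ be the linear space of tuples $(y',(y_s)_s)\in Y^{M+1}$ for which some $u$ gives $A_sy'+B_su-y_s\in S$ for all $s$. This $u$ can be chosen linearly in the tuple. Since $S$ is invariant, projecting a plan in $F$ onto $Y$ gives a family whose tuples $(y_q,(y_{qs})_s)$ lie in $\mathcal L$. A diagonal argument then gives an infinite family of this kind with $y_\emptyset=y$ and $\|y_q\|\le Ce^{v\cdot c(q)}$.

The errors $e_{qs}=A_sy_q+B_su_q-y_{qs}\in S$ obey a bound of the same form. Put
$$x_q=y_q+\sum_{q=q'q'',\ q'\ne\emptyset}\Phi_{q''}e_{q'}.$$
This is a plan in $F$ from $y$. By (4) and $v<w$, it satisfies $d(x_q,E)\le C(|q|+1)\theta^{|q|}e^{w\cdot c(q)}$ for some $\theta<1$. Thus $y\in S$, a contradiction.

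By compactness of the unit sphere, $m_h\ge3\|\cdot\|$ for some $h$. This gives (6), since subtracting a plan in $S$ does not change distances to $S$. Finally, by the seminorm principle, every depth-$h$ plan is within $C\max_{q'}d(x_{q'},F)$ of a plan in $F$. $\square$

A *potential* is a function $\psi(z)=z^{\mathrm T}Qz/\langle z\rangle$ on $\{\langle z\rangle>0\}$, with $Q$ rational. Equivalently, it is the degree-one homogeneous extension of a rational polynomial of degree at most two on $\{\langle p\rangle=1\}$. Rational linear functions are potentials.

**Definition 2.5.** Let $(F_j,\psi_j)$ be a finite family of invariant subspaces and potentials. Index $i$ *dominates* $j$ at $p$ if $\psi_i(p)>\psi_j(p)$. The family is a *partial certificate of rate* $\gamma$ if, for every $j$ and every $p\in\mathcal P$:

- **(C1)** $\psi_j(p)<\gamma$;
- **(C2)** $F_j$ is $\nabla\psi_j(p)$-contractible modulo
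$$E_j(p)=\Big(F_j\cap\sum_{i\text{ dominates }j\text{ at }p}F_i\Big)^*.$$

Its *span* is $\sum_jF_j$. It is a *certificate* if its span is $\mathbb R^n$. It has *slack* $\sigma$ if (C2) holds with $\nabla\psi_j(p)-\sigma\mathbf 1$.

One may think of $e^{\psi_j(N(t))}$ as the size that can be afforded in $F_j$ at time $t$. Condition (C2) says that the controller can keep up with this allowance, provided it may leave a remainder in subspaces whose allowance is exponentially larger. The associated Lyapunov function is the count-dependent norm
$$V(z,x)=\min\Big\{\sum_je^{-\psi_j(z)}\|x^j\|:\ x=\sum_jx^j,\ x^j\in F_j\Big\}.\tag{7}$$

**Theorem 2.6.** *For every system (1) and every $\gamma\in\mathbb R$, we have $\Lambda(\mathcal P)<\gamma$ if and only if a certificate of rate $\gamma$ exists.*

*In that case, a rate below $\gamma$ is achieved by a controller that works in blocks of a fixed length $h$. It uses only $x(kh)$, $N(kh)$, and the mode information from the current block. The same controller achieves that rate for $\mathcal P_\varepsilon\cap\Delta$ when $\varepsilon>0$ is small.*

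*Proof of sufficiency.* Choose $\gamma'<\gamma$ with all $\psi_j<\gamma'$ on $\mathcal P$. Fix $\bar p\in\mathcal P$. By (4), each $F_j$ is $w^j$-contractible modulo $E_j(\bar p)$ for some $w^j<\nabla\psi_j(\bar p)$. On a neighborhood of $\bar p$ and for some $\eta>0$, we have
$$\nabla\psi_j>w^j,\qquad\psi_j<\gamma',\qquad\psi_i\ge\psi_j+\eta\ \text{ if $i$ dominates $j$ at $\bar p$}.$$
Cover $\mathcal P$ by finitely many such neighborhoods, with a common $\eta$. Choose $\varepsilon\in(0,1]$ so that every ball of radius $2\varepsilon$ centered in $\mathcal P$ lies in one of them. Choose $h$ so that the finitely many linear plans (4) involved all satisfy (5).

Let $z\in\mathcal C_\varepsilon$ with $\langle z\rangle\ge t_0$, where $t_0$ is large. The segments from $z$ to the points $z'=z+c(q)$, $|q|=h$, then lie in the cone over a single neighborhood. Hence $\psi_j(z')\ge\psi_j(z)+w^j\cdot c(q)$.

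Take a minimizing decomposition of $x$ in (7), and apply to each $x^j$ its linear plan $\Phi^j$. Split $\Phi^j_qx^j$ into its projection onto $E_j(\bar p)$ and a remainder in $F_j$. The projection is a sum of vectors of norm at most $C\|x^j\|$ in dominating subspaces. Therefore
$$V(z',\Phi^j_qx^j)\le\big(\tfrac12+Ce^{-\eta t_0}\big)e^{-\psi_j(z)}\|x^j\|.$$
For large $t_0$, the sum of these plans satisfies
$$V(z+c(q),x_q)\le V(z,x)\ \ (|q|=h),\qquad\|x_q\|\le Ce^{\gamma'\langle z\rangle}V(z,x)\ \ (|q|\le h).\tag{8}$$

At time $kh$, the controller starts this plan with $z=N(kh)$ if $z\in\mathcal C_\varepsilon$ and $kh\ge t_0$. Otherwise it applies zero input for $h$ steps.

Fix a margin, for $\mathcal P$ or for $\mathcal P_{\varepsilon/2}\cap\Delta$. There is a multiple $t_1\ge t_0$ of $h$ such that all signals with this margin have $N(t)\in\mathcal C_\varepsilon$ for $t\ge t_1$. Only finitely many count vectors occur up to time $t_1$. So the states up to that time, and $V(N(t_1),x(t_1))$, are bounded by $C\|x_0\|$. Now (8) gives rate $\gamma'$. $\square$

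### C. Necessity of the Condition

Fix rational $\varepsilon,\eta\in(0,1]$. For $z\in\mathcal C_\varepsilon$, call a word *$z$-admissible* if $z+c(q')\in\mathcal C_\varepsilon$ for each of its prefixes $q'$. Define the *safe set*
$$\Omega(z)=\{x:\text{some infinite plan from $x$ has }\|x_q\|\le1\text{ for all $z$-admissible }q\},$$
and put $D(z,X)=\sup_{x\in\Omega(z)}d(x,X)\le1$. Along such a plan, $x_q\in\Omega(z+c(q))$ whenever $q$ is $z$-admissible.

The following proposition is the core of the proof. It holds whether or not the system is stabilizable.

**Proposition 2.7.** *For each $L\in\mathbb N$ there is a partial certificate of rate $\eta$ and slack $\eta/4$ whose span $U$ satisfies*
$$D(z,U)\le e^{-L\langle z\rangle}\quad\text{for all }z\in\mathcal C_{\varepsilon/2}\text{ with }\langle z\rangle\text{ large}.\tag{9}$$
*Its list of potentials $\Psi_L$ depends only on $n,\mathcal P,\varepsilon,\eta,L$. It can be computed from these data when $\mathcal P$ is a rational polytope.*

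*Proof. Step 1: a filtration.* If $z,z'\in\mathcal C_\varepsilon$, every $z$-admissible word is $(z+z')$-admissible. Thus $\Omega(z+z')\subset\Omega(z)$. For $p,p'\in\mathcal P_{\varepsilon/2}$ and $T>0$, this gives
$$\Omega(Tp)\subset\Omega\Big(\frac{Tp'}{1+\kappa}\Big)\quad\text{if }\kappa>0\text{ and }\kappa\ge\frac{2\|p-p'\|}{\varepsilon}.\tag{10}$$
Indeed, the difference of the two arguments is a positive multiple of $p+(p-p')/\kappa\in\mathcal P_\varepsilon$.

For $p\in\mathcal P_{\varepsilon/2}$ and $a\in\mathbb R$, let $G(p,a)$ be the smallest subspace $X$ with
$$\limsup_{T\to\infty}T^{-1}\ln D(Tp,X)\le a.$$
It exists because, by (2), these subspaces are closed under intersection. It grows as $a$ decreases, and it is $\{0\}$ for $a\ge0$. The diameter of $\mathcal P_{\varepsilon/2}$ is less than $3$, so (10) gives
$$G(p,a)\subset G(p',Ha),\qquad H=1+6/\varepsilon.$$

Fix $p_0\in\mathcal P$. Two consecutive members of the chain $G(p_0,-LH^{3k})$, $0\le k\le n+1$, coincide. Write them as $U=G(p_0,-L_1)=G(p_0,-H^3L_1)$. For every $p\in\mathcal P_{\varepsilon/2}$,
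$$U\subset G(p,-HL_1)\subset G(p,-H^2L_1)\subset U.$$
With $b=\lceil HL_1\rceil+1$ and $H\ge7$, it follows that
$$G(p,a)=U\ \text{ if }|a+b|\le1,\qquad G(p,a)\subset U\ \text{ if }a\ge-b-1.\tag{11}$$
Moreover, $D(z,U)\le D(\langle z\rangle p_0/H,U)$ for $z\in\mathcal C_{\varepsilon/2}$. This proves (9).

*Step 2: the family.* Set
$$K=\lceil256(b+2)/\varepsilon^2\rceil,\qquad R=\lceil1000K/\eta\rceil,\qquad\tau_k=R^{2k-2n-3}\quad(0\le k\le n+1).$$
Choose a finite set $\Pi\subset\mathcal P_{\varepsilon/4}$ of rational points such that every point of $\mathcal P_{\varepsilon/8}$ is within $\tau_0$ of $\Pi$. The indices are the pairs $j=(\pi,a)$ with $\pi\in\Pi$ and *level* $a\in\tau_0\mathbb Z\cap[-b,0]$. Define
$$\psi_j(p)=a+\eta/2-K\|p-\pi\|^2,\qquad\langle p\rangle=1.$$
Then (C1) holds. By counting dimensions, choose $k=k(j)\le n$ such that
$$F_j:=G(\pi,a-\tau_k)=G(\pi,a-\tau_{k+1}).$$
By (11), $G(\pi,a)\subset F_j\subset U$, and $F_j=U$ at level $-b$. So the span is $U$.

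The potentials depend on the system only through $b$, which has $n+1$ possible values. Let $\Psi_L$ be the union of the corresponding lists, and give each unused potential the subspace $\{0\}$.

*Step 3: invariance.* Fix $j=(\pi,a)$. Write $F=F_j$, $\tau=\tau_{k(j)}$, $\delta=R\tau$, and $\sigma=R^2\tau$. Then $\delta\le\sigma\le1/R\le\varepsilon/64$ and $\delta^2=\sigma\tau\le\tau$.

Let $x\in\Omega(T\pi)$, with a plan witnessing this. Let $|q|\le2\delta T$, $z=T\pi+c(q)$, and $p_z=z/\langle z\rangle$. All estimates below are uniform in $x$ and $q$ as $T\to\infty$.

We have $\|p_z-\pi\|\le4\delta\le\varepsilon/16$, and likewise for prefixes of $q$. So $q$ is $T\pi$-admissible and $x_q\in\Omega(z)$. By (10) and monotonicity, $\Omega(z)\subset\Omega(T\pi/(1+8\delta/\varepsilon))$. Since $F=G(\pi,a-\sigma)$ and
$$\frac{a-\sigma}{1+8\delta/\varepsilon}\le a-\sigma+K\delta<a-\frac\sigma2,$$
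we obtain, for large $T$,
$$d(x_q,F)\le e^{(a-\sigma/2)T}.\tag{12}$$
By (2), $D(T\pi,F^*)\le Ce^{(a-\sigma/2)T}$. Since also $F=G(\pi,a-\tau)$ and $\sigma/2\ge\tau$, minimality gives $F\subset F^*$. Hence $F$ is invariant.

*Step 4: safe plans stay near the dominating subspaces.* Fix $p\in\mathcal P$. Let $W$ be the sum of the $F_i$ whose indices dominate $j$ at $p$, and let $E=(F\cap W)^*$.

If an index of level $-b$ dominates $j$, then $E=F$ and (C2) holds with any slack. This occurs whenever $\|p-\pi\|\ge\varepsilon/16$. Indeed, then $\psi_j(p)\le\eta/2-b-2$, while an index of level $-b$ centered within $\tau_0$ of $p$ has value at least $\eta/2-b-1$.

We may thus assume that no index of level $-b$ dominates $j$. In particular, $\|p-\pi\|<\varepsilon/16$ and $p_z\in\mathcal P_{\varepsilon/8}$. Define $\ell\in\mathbb R^M$ by
$$\ell\cdot p'=a-2K(p-\pi)\cdot(p'-\pi),\qquad\langle p'\rangle=1.$$
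Direct calculation gives $|\ell_s|\le K$ and
$$\nabla\psi_j(p)=\ell+\big(\eta/2+K\|p-\pi\|^2\big)\mathbf 1.$$
It also shows that $(\pi',a')$ dominates $j$ at $p$ exactly when $a'>\ell\cdot\pi'+K\|\pi'-\pi\|^2$.

Choose $\pi'\in\Pi$ within $\tau_0$ of $p_z$, and let $a'$ be the least multiple of $\tau_0$ satisfying this last inequality. By our assumption, $a'>-b$. If $a'\le0$, then $(\pi',a')$ dominates $j$. If $a'>0$, then $G(\pi',a')=\{0\}$. In both cases $G(\pi',a')\subset W$. Since $\|\pi'-\pi\|\le5\delta$,
$$\frac{a'}{1+2\tau_0/\varepsilon}\le\ell\cdot p_z+(K+1+2b/\varepsilon)\tau_0+25K\delta^2\le\ell\cdot p_z+27K\tau.$$
Apply (10) to $p_z$ and $\pi'$ with $\kappa=2\tau_0/\varepsilon$. There are finitely many pairs $(\pi',a')$, and $T\le\langle z\rangle\le2T$. Hence
$$d(x_q,W)\le\exp\big(aT+\ell\cdot c(q)+54K\tau T+o(T)\big).\tag{13}$$
Since $\sigma/2\ge2K\delta+2\tau$, inequality (12) implies
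$$d(x_q,F)\le\exp\big((a-2\tau)T+\ell\cdot c(q)\big).\tag{14}$$
By (2), the bound (13) therefore also holds for $d(x_q,E)$ when $|q|\le2\delta T-n$.

*Step 5: contractibility.* Let $S=S_{\ell+(\eta/4)\mathbf 1}(E,F)$ and $v=\ell+(\eta/8)\mathbf 1$. Take $h$ from Lemma 2.4(ii). Call a word $q$ *large* if
$$d(x_q,S)\ge\exp\big((a-\tau)T+v\cdot c(q)\big).$$
Suppose that $q$ is large and $|q|\le\delta T$. Apply Lemma 2.4(ii) to the part of the plan starting at $x_q$. By (14), the error term is at most $Ce^{-\tau T}$ times the main term. For large $T$ the factor $2$ in (6) absorbs it. So $q$ has a large extension by between $1$ and $h$ letters.

If the empty word were large, there would thus be a large word with $\delta T<|q|\le\delta T+h$. Since $E\subset S$, comparison with (13) for $E$ would give
$$\eta\delta/8\le(54K+1)\tau+o(1).$$
This is false for large $T$, because $\eta\delta/8\ge125K\tau$.

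Hence $D(T\pi,S)\le e^{(a-\tau)T}$ for large $T$, and minimality of $F=G(\pi,a-\tau)$ gives $S=F$. Finally, $\ell+(\eta/4)\mathbf 1\le\nabla\psi_j(p)-(\eta/4)\mathbf 1$. So (C2) holds with slack $\eta/4$. $\square$

The span in Proposition 2.7 need not be $\mathbb R^n$. To handle the remaining directions, we call a subspace $U'\ne\mathbb R^n$ *$(\varepsilon,L)$-avoidable* if, for some $h$, every depth-$h$ plan has a nonempty word $q$ with
$$c(q)\in\mathcal C_\varepsilon,\qquad d(x_q,U')\ge2^{-L}d(x_\emptyset,U').\tag{15}$$

**Lemma 2.8.** *Let $U$ satisfy (9), and let $U'\supset U$ be $(\varepsilon/4,L)$-avoidable. Then $\Omega(z)\subset U'$ for all $z\in\mathcal C_{\varepsilon/4}$ with $\langle z\rangle$ large.*

*Proof.* Take $x\in\Omega(z)$ with a witnessing plan. Concatenating $k$ words from (15) gives a word $q^k$ with
$$|q^k|\ge k,\qquad z+c(q^k)\in\mathcal C_{\varepsilon/4},\qquad d(x_{q^k},U')\ge2^{-Lk}d(x,U').$$
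Each piece has at most $h$ letters, so $q^k$ is $z$-admissible when $\langle z\rangle\ge8h/\varepsilon$. By (9), $d(x_{q^k},U')\le e^{-Lk}$ for large $k$. Thus $d(x,U')=0$. $\square$

*Proof of necessity in Theorem 2.6.* Choose rationals $\gamma_0$ and $\eta\in(0,1]$ with $\Lambda(\mathcal P)<\gamma_0$ and $\gamma_0+\eta\le\gamma$. Multiplying all matrices by $e^{-\gamma_0}$ shifts rates by $-\gamma_0$ and potentials by $-\gamma_0\langle z\rangle$. We may therefore assume that a controller achieves rate $0$, and seek a certificate of rate $\eta$.

A union of two partial certificates is a partial certificate. So some partial certificate of rate $\eta$ has a span $U$ that contains the span of every other. This subspace is invariant. Suppose that $U\ne\mathbb R^n$.

We apply Lemma A.1 of the Appendix. Its first alternative would give a rational $w$ with $S_w(U,\mathbb R^n)\ne U$, such that $w\cdot p$ lies below $\eta$ and below all the present potentials on $\mathcal P$. Adding the pair $(S_w(U,\mathbb R^n),\,w\cdot z)$ would enlarge the span. Hence
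$$\text{for every }\varepsilon\in(0,1],\ U\text{ is }(\varepsilon,L)\text{-avoidable for some }L.\tag{16}$$

Fix $x_0\notin U$, and let $(x_q)$ be the controller's plan from $x_0$. Let $h_k$ be a depth for (15) with $\varepsilon=1/k$. Build a signal $r^*$ by concatenating words from (15), passing from stage $k$ to stage $k+1$ once the total length exceeds $kh_{k+1}$.

A word used in stage $k$ has $d(c(q),|q|\mathcal P)\le|q|/k$, and these deviations are subadditive by convexity. An unfinished word at time $t$ has length $o(t)$. So $r^*$ has a nondecreasing margin $\omega^*$. Infinitely many of its prefixes $q$ have $x_q\notin U$.

We claim that for some $k$, with $\varepsilon=1/k$,
$$x_q/k\in\Omega(c(q))\quad\text{for every prefix $q$ of $r^*$ with }c(q)\in\mathcal C_\varepsilon.\tag{17}$$
Otherwise, for each $k$ there are such a prefix $q$ and a $c(q)$-admissible word $q'$ with $\|x_{qq'}\|>k$. Let $T_k=|qq'|$, and let $r^k$ be $qq'$ followed by $r^*$. All the signals $r^k$ have the margin
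$$\omega(t)=\omega^*(t)+\sup_k\min\{t,T_k\}/k.$$
This is a margin because, for every $m$, the supremum is at most $\max_{k\le m}T_k+t/m$. The states along these signals are unbounded, which contradicts rate $0$ and proves (17).

For this $\varepsilon$, use (16) to choose $L$ such that $U$ is $(\varepsilon/4,L)$-avoidable. By maximality, $U$ contains the span in Proposition 2.7. Lemma 2.8 and (17) now give $x_q\in U$ for all long prefixes of $r^*$. This contradiction shows that $U=\mathbb R^n$. $\square$

Theorem 2.6 also shows that $\Lambda(\mathcal P_\varepsilon\cap\Delta)$ decreases to $\Lambda(\mathcal P)$ as $\varepsilon\downarrow0$. Stabilizability thus survives small errors in the activity bounds.

## III. Stabilizability Assessment via a Terminating Algorithm

A search for certificates cannot by itself establish that none exists. For that purpose we use the fact that the list $\Psi_L$ is known in advance. Some tolerance is unavoidable: when $B_s=0$ and $\mathcal P=\Delta$, the number $e^{\Lambda}$ is the joint spectral radius, and it is undecidable whether this is at most one [18].

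**Theorem 3.1.** *There is an algorithm that takes rational matrices $A_s,B_s$, a rational polytope $\mathcal P$, and rationals $\gamma$ and $\varepsilon\in(0,1]$, and always terminates with one of the following outputs:*

1. *a certificate of rate $\gamma+\varepsilon$ for $\mathcal P$;*
2. *a correct report that $\Lambda(\mathcal P_\varepsilon\cap\Delta)\ge\gamma$.*

*Proof.* Divide the matrices by a positive rational whose logarithm lies in $[\gamma,\gamma+\varepsilon/2]$, and put $\eta=\varepsilon/2$. Adding $(\gamma+\varepsilon/2)\langle z\rangle$ to the potentials turns a certificate of rate $\eta$ for the scaled system into output 1. So it suffices to find such a certificate, or to exclude rate $0$ on $\mathcal P_\varepsilon\cap\Delta$ for the scaled system.

We use the Tarski–Seidenberg theorem [17]: first-order statements over the reals with algebraic coefficients are decidable, and an algebraic solution of a satisfiable formula can be computed. Call $w$ *tame* if all $e^{w_s}$ are rational. Represent subspaces by their orthogonal projections. Then invariance, sums, intersections, and $X\mapsto X^*$ are first-order definable. So are (5), (6), and (15), for fixed $h$, fixed $L$, and tame weights. We run two searches in parallel.

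*Search A.* By the covering argument in the proof of sufficiency, a certificate admits for each $j$ finitely many triples $(I,w,w')$, with $w$ rational and $w'<w$ tame, that have two properties:

- At every $p\in\mathcal P$, some triple has $\nabla\psi_j(p)>w$ and has all $i\in I$ dominating $j$.
- For every triple, $F_j$ satisfies (5) with weight $w'$ modulo $(F_j\cap\sum_{i\in I}F_i)^*$, for some $h$.

Conversely, these properties imply (C2). Enumerate the potentials, triples, and depths. For each choice, check (C1) and the first property, and decide whether suitable invariant subspaces spanning $\mathbb R^n$ exist. This search stops exactly when a certificate of rate $\eta$ exists.

*Search B.* For each $L$ we first compute a partial certificate of rate $\eta$ whose span $U_L$ contains the span in Proposition 2.7.

For each $\psi_j\in\Psi_L$, partition $\mathcal P$ into finitely many nonempty semialgebraic cells on which the set $I$ of dominating indices is constant. Make the cells small enough to choose tame $w<w'$ with
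$$\nabla\psi_j-(\eta/4)\mathbf 1\le w<w'\le\nabla\psi_j\quad\text{on the cell}.$$
Start with all $F_j=\mathbb R^n$. For each $j$ and each of its cells in turn, set $E=(F_j\cap\sum_{i\in I}F_i)^*$. Search over depths for an invariant $S$ with $E\subset S\subset F_j$ such that

- $S$ satisfies (5) modulo $E$ with weight $w'$, and
- plans in $F_j$ satisfy (6) with $v=w$.

By Lemma 2.4, $S_{w'}(E,F_j)$ qualifies, so some $S$ is found. Iterating (6) shows that any such $S$ contains $S_w(E,F_j)$. Replace $F_j$ by $S$, and repeat until a full pass changes nothing. Each change lowers a dimension, so the process stops, and the result is a partial certificate.

Let $(F'_j)$ be the family from Proposition 2.7. The inclusions $F'_j\subset F_j$ hold initially. They persist because, with $E'=(F'_j\cap\sum_{i\in I}F'_i)^*$, the slack gives
$$F'_j=S_w(E',F'_j)\subset S_w(E,F_j)\subset S.$$
Thus $U_L$ has the stated property.

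Search B enumerates the pairs $(L,h)$. It stops when some $U'\ne\mathbb R^n$ containing $U_L$ is $(\varepsilon/4,L)$-avoidable with depth $h$.

*Termination.* If no certificate exists, the maximal span $U$ is proper and contains every $U_L$. The derivation of (16) used only maximality, so it applies here. Hence Search B stops.

*Correctness.* Suppose that Search B stops. By Lemma 2.8, $\Omega(z)\subset U'$ for some $z=t_0p_0$ with $p_0\in\mathcal P$. Put $\mathcal P'=\mathcal P_\varepsilon\cap\Delta$.

A $z$-admissible word $q$ of length $t\ge1$ has $c(q)=tp'+t_0(p'-p_0)$ for some $p'\in\mathcal P_\varepsilon$. So $d(c(q)/t,\mathcal P)\le\varepsilon+3t_0/t$. Moving within $\Delta$ toward $\mathcal P$ gives $d(c(q),t\mathcal P')\le3t_0$.

Continue all these words by one fixed signal whose frequencies tend to $p_0$. The resulting signals have a common margin for $\mathcal P'$. If rate $0$ were achievable for $\mathcal P'$, then $\Omega(z)$ would contain a nonzero multiple of every nonzero vector. This contradicts $\Omega(z)\subset U'$. $\square$

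## IV. Application to Networked Control Under Jamming Attacks

Networks with several control channels, fixed delays, actuator buffers, or held inputs take the form (1) after the stored packets are added to the state. The mode records which channels are jammed. When the state is measured and transmissions are acknowledged, Theorems 2.6 and 3.1 apply to all these architectures.

We work out the basic case, in which a lost input is replaced by zero. Here $A_1=A_2=A$, $B_1=B$, and $B_2=0$, and the controller does not know whether the current packet will arrive. The *jamming tolerance* of the plant is
$$\rho^*=\sup\big\{\rho\in[0,1]:\Lambda(\{p\in\Delta:p_2\le\rho\})<0\big\}.$$

**Proposition 4.1.** *Let $(A,B)$ be controllable with a single input, and let all eigenvalues of $A$ have modulus greater than one.*

*(i) A negative rate is achievable at ratio $\rho$ if and only if $\mathbb R^n$ is $w$-contractible modulo $\{0\}$ for some $w$ with $w_1<0$ and $(1-\rho)w_1+\rho w_2<0$.*

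*(ii) For rational $A$ and $B$, the tolerance $\rho^*$ can be computed to any accuracy.*

*(iii) Let $n=2$. For $\alpha$ greater than the spectral radius of $A$, put*
$$\mu(\alpha)=\min_{g_1\in\mathbb R}\ \sup_{k\ge1}\frac{|g_k|}{\alpha^k},\qquad g_0=1,\quad g_{k+2}=(\operatorname{tr}A)g_{k+1}-(\det A)g_k.$$
*A negative rate is achievable at ratio $\rho$ if and only if $\alpha\mu(\alpha)^{1-\rho}<1$ for some such $\alpha$. A static linear gain then suffices. Hence*
$$\rho^*=1-\inf_{\alpha:\,\mu(\alpha)<1}\frac{\ln\alpha}{\ln(1/\mu(\alpha))}.$$

*Proof.* Let $e^\lambda>1$ be the least modulus of an eigenvalue. Consider a certificate of rate $\gamma\le\lambda$, with its zero subspaces discarded. Let $(j,p)$ maximize $\psi_j(p)$, and put $w=\nabla\psi_j(p)$. Then $E_j(p)=\{0\}$. Optimality and Euler's identity give $w\cdot p'\le w\cdot p=\psi_j(p)<\gamma$ for all $p'\in\mathcal P$. In particular, $w_1<\lambda$.

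Mode $2$ forces $AF_j\subset F_j$. If $B\notin F_j$, every plan in $F_j$ has zero input, which contradicts $w_1<\lambda$. So $F_j=\mathbb R^n$ by controllability. The words consisting only of failures show that $e^{w_2}$ exceeds the spectral radius of $A$.

(i) Necessity is the case $\gamma=0$. For sufficiency, increase $w$ slightly to a rational vector and use the certificate $(\mathbb R^n,\,w\cdot z)$.

(ii) Run Theorem 3.1 at a rational $\rho<1$ with $\gamma=0$ and $\varepsilon<\lambda$. Output 2 gives $\rho^*\le\rho+\varepsilon$. Output 1 gives $w$ such that the affine function $\rho'\mapsto(1-\rho')w_1+\rho'w_2$ is below $\varepsilon$ at $\rho$ and above $\lambda$ at $1$. It is then negative on $[0,\rho-\varepsilon/\lambda]$, so $\rho^*\ge\rho-\varepsilon/\lambda$. A grid of values of $\rho$ locates $\rho^*$.

(iii) Choose a nonzero row $f$ with $fB=0$. Controllability gives $fAB\ne0$. The numbers $g_k(x)=fA^kx$ satisfy the recurrence, and $g_0(x),g_1(x)$ are coordinates of $x$. After $k-1$ failures and one success, the new state $x'$ has $g_0(x')=g_k(x)$, while the input can assign $g_1(x')$ freely. Write $w=(\ln\beta,\ln\alpha)$.

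If $\beta<\alpha\mu(\alpha)$, the attacker can always choose $k$ with $|g_0(x')|\ge\alpha^{k-1}\beta|g_0(x)|$. Repeating this choice rules out $w$-contractibility.

If $\beta\ge\alpha\mu(\alpha)$, use the linear gain that makes $g_1(x')=g_1^*g_0(x')$, where $g_1^*$ attains $\mu(\alpha)$. Between successes that are $k$ steps apart, $|g_0|$ is multiplied by at most $\alpha^{k-1}\beta$. Since $\|A^k\|\le C\alpha^k$, we get $\|x(t)\|\le Ce^{w\cdot N(t)}\|x_0\|$. The claim now follows from (i). $\square$

## V. Numerical Examples

### A) Example 1

The plant studied in [1] is
$$A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix}.$$
The gain used there is certified at $\rho=0.6$ and is destabilized at $\rho=0.64$. We show that the tolerance over all controllers satisfies
$$0.642\le\rho^*\le0.65.$$

The recurrence is $g_{k+2}=2.1g_{k+1}-1.15g_k$. Take $\alpha=1.3$ and $g_1=0.62$. Direct evaluation gives $|g_k|\le0.48\alpha^k$ for $1\le k\le7$. For $k\ge8$ the same bound follows from $|g_k|\le2.22\cdot1.15^{k/2}$. Since $1.3\cdot0.48^{0.358}<1$, the ratio $0.642$ is tolerated. The corresponding feedback is $u=-[0.47\ \ 0.1298]\,x/0.137$.

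For the upper bound, let $a_k$ solve the recurrence with $a_0=1$ and $a_1=2.1$. These numbers are positive for $k\le7$. The identity $g_k=a_{k-1}g_1-1.15a_{k-2}$ gives
$$\mu(\alpha)\ge\frac{1.15a_{k-2}}{\alpha^k+a_{k-1}\alpha},\qquad2\le k\le8.$$
Thus $\alpha\mu(\alpha)^{0.35}\ge1$ whenever
$$\alpha^{k-20/7}+a_{k-1}\alpha^{-13/7}\le1.15a_{k-2}.$$
The left-hand side is convex in $\ln\alpha$, and it is decreasing when $k=2$. The following endpoint checks therefore cover all $\alpha>\sqrt{1.15}$.

| $k$ | Range of $\alpha$ | Left side at most | Right side at least |
|---|---|---|---|
| 8 | $[1.07,1.25]$ | 8.48 | 8.52 |
| 6 | $[1.25,1.35]$ | 6.36 | 6.38 |
| 5 | $[1.35,1.5]$ | 5.09 | 5.095 |
| 4 | $[1.5,2]$ | 3.68 | 3.74 |
| 2 | $[2,\infty)$ | 1.14 | 1.15 |

### B) Example 2

This example shows that several potentials can be necessary. Let $x=(\xi,y)$, let the three modes form one group, and take the bounds $p_1,p_2,p_3\le1/2$. The dynamics are
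$$\xi^+=\xi/8,\qquad y^+=\begin{cases}u,&r=1,\\16y-u,&r=2,\\y/32+\xi,&r=3.\end{cases}$$
Let $F_1=F_2$ be the $y$-axis, let $F_3=\mathbb R^2$, and put
$$\psi_1=2.8z_1-3z_2-3z_3,\qquad\psi_2=-3z_1+2.8z_2-3z_3,\qquad\psi_3=-2\langle z\rangle.$$
All three potentials are negative on $\mathcal P$. The inputs $u=16y$ and $u=0$ verify (C2) for $j=1$ and $j=2$, respectively. Since $\max(p_1,p_2)\ge1/4$, we have $\max(\psi_1,\psi_2)\ge-1.55>\psi_3$ on $\mathcal P$. Together with $1/8<e^{-2}$, this verifies (C2) for $j=3$. Hence $\Lambda(\mathcal P)<0$. In effect, the controller leaves $y$ exposed to whichever of modes $1$ and $2$ has less budget left.

No certificate consists of a single pair. Otherwise, maximizing its potential as in Proposition 4.1 would make $\mathbb R^2$ $w$-contractible modulo $\{0\}$, with $w\cdot p<0$ on $\mathcal P$. The $\xi$-equation forces $w_3\ge-\ln8$. The values of $y^+$ in modes $1$ and $2$ sum to $16y$, which forces $\max(w_1,w_2)\ge\ln8$. So $w\cdot p\ge0$ at a vertex of $\mathcal P$, a contradiction.

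No static linear gain $u=ky+k'\xi$ achieves a negative rate either. By symmetry between modes $1$ and $2$, assume that $|k|\ge8$. Mode $1$ multiplies $\varphi=y+k'\xi/(k-1/8)$ by $k$. No line $y=\kappa\xi$ is invariant, since modes $1$ and $2$ force $\kappa=0$ and mode $3$ excludes this. Thus from any state $x$, at most one step makes $|\varphi|\ge\|x\|/C$.

Starting from $\xi=1$, the attacker alternates modes $2$ and $3$ for $2t$ steps, takes that step, and then plays mode $1$ for $2t$ steps. The deviation from the bounds is bounded independently of $t$. The final value of $|\varphi|$ is at least $1/C$, which excludes every negative rate.

## VI. Conclusion

We characterized the best uniform exponential rate of a switched linear control system under long-run activity bounds, when past modes are observed and the current mode is known up to a group. Every rate above the optimal one has a finite certificate and is achieved by a controller that counts modes. For rational data, the certificates also give a decision procedure with any prescribed tolerance in the rate and the bounds.

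We have not bounded the running time of that procedure. We have also not characterized the weaker, nonuniform notion of stability in Remark 2.3, or treated controllers that never learn the past modes. These questions remain open.

## References

[1] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Analysis of stochastic switched systems with application to networked control under jamming attacks," arXiv preprint, 2017; *IEEE Trans. Autom. Control*, vol. 64, 2019.

[2] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] F. Blanchini, S. Miani, and C. Savorgnan, "Stability results for linear parameter varying and switching systems," *Automatica*, vol. 43, 2007.

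[5] J. Hu, J. Shen, and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems under arbitrary switching: A convex characterization," arXiv:2506.03759.

[7] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709.

[8] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[9] M. Philippe, R. Essick, G. E. Dullerud, and R. M. Jungers, "Stability of discrete-time switching systems with constrained switching sequences," *Automatica*, vol. 72, 2016.

[10] V. Kozyakin, "Matrix products with constraints on the sliding block relative frequencies of different factors," arXiv:1403.5050.

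[11] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560.

[12] M. Akian, S. Gaubert, and L. Marchesini, "The competitive spectral radius of families of nonexpansive mappings," arXiv:2410.21097.

[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[14] X. Spinat, "A necessary and sufficient condition for approachability," *Math. Oper. Res.*, vol. 27, 2002.

[15] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[16] G. Basile and G. Marro, "On the robust controlled invariant," *Syst. Control Lett.*, vol. 9, 1987.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

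## Appendix

The following alternative says that either some states outside an invariant subspace can be driven toward it at any rate, or the attacker can keep every such state out of it.

**Lemma A.1.** *Let $U\ne\mathbb R^n$ be invariant. At least one of the following holds.*

*(a) For every $\lambda\in\mathbb R$ there is a rational $w$ with $w\cdot p<\lambda$ on $\mathcal P$ and $S_w(U,\mathbb R^n)\ne U$.*

*(b) For every $\varepsilon\in(0,1]$, the subspace $U$ is $(\varepsilon,L)$-avoidable for some $L\in\mathbb N$.*

*Proof.* Suppose that (a) fails, and put $\beta=\varepsilon/(2+2\sqrt M)$. Let $\|v\|\le1$ and $v\cdot p\le0$ on $\mathcal P$. We claim that, for some $h$, every depth-$h$ plan from a state outside $U$ has a word $q$ with
$$v\cdot c(q)<\beta|q|,\qquad x_q\notin U.\tag{18}$$

Put $v'=v-\beta\mathbf 1$. For $b\in\mathbb R$, let $Z_{b,h}$ be the subspace of states having a depth-$h$ plan with $x_q\in U$ whenever $b+v'\cdot c(q)<0$. It decreases with $h$, and so it eventually equals a subspace $Z_b$. We have $Z_b\subset U$ for $b<0$. Each $x\in Z_b$ has an input $u$ with $A_sx+B_su\in Z_{b+v'_s}$ for all $s$. The $Z_b$ form a chain, so only finitely many of them are distinct. Hence $u$ can be chosen with $\|u\|\le C\|x\|$, where $C$ does not depend on $b$.

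If the claim fails, there is $x\in Z_0\setminus U$. It has an infinite plan with $\|x_q\|\le C_1^{|q|}\|x\|$, and with $x_q\in U$ whenever $v'\cdot c(q)<0$. Consequently,
$$d(x_q,U)\le C_1^{|q|}e^{kv'\cdot c(q)}\|x\|\quad\text{for every }k>0.$$
So $x\in S_w(U,\mathbb R^n)$ for all $w>kv'+(\ln C_1)\mathbf 1$. Since $v'\cdot p\le-\beta$ on $\mathcal P$, letting $k$ grow gives (a). This contradiction proves the claim.

A depth that works for $v$ also works for nearby vectors, since only finitely many strict inequalities are involved. By compactness, one $h$ works for all the vectors $v$ considered.

We now use Blackwell's argument [13]. Given a sufficiently deep plan from $x\notin U$, concatenate words from (18). After $k$ words, let $z_k$ be the count vector, $t_k=\langle z_k\rangle$, and $d_k=d(z_k,\mathcal C_0)$. For the next word, let $v$ be the unit vector pointing to $z_k$ from its projection onto $\mathcal C_0$, or $v=0$ if $d_k=0$. Then $v\cdot p\le0$ on $\mathcal P$, and
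$$d_{k+1}^2\le d_k^2+2\beta d_k|q|+h|q|.$$
Induction gives $d_k\le\beta t_k+\sqrt{ht_k}$. At the first $k$ with $t_k\ge h/\beta^2$, we have $d_k\le2\beta t_k$. Hence
$$d(z_k,t_k\mathcal P)\le(1+\sqrt M)\,d_k\le\varepsilon t_k.$$

Thus every plan of depth $\lceil h/\beta^2\rceil+h$ from a state outside $U$ has a nonempty word $q$ with $c(q)\in\mathcal C_\varepsilon$ and $x_q\notin U$. By the seminorm principle, $d(x_\emptyset,U)\le2^L\max_qd(x_q,U)$ for some $L$, where the maximum is over nonempty words with $c(q)\in\mathcal C_\varepsilon$. This is (15). $\square$
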